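# Existence of type 2 non-delay schedules in the job shop with sequence-dependent setup times: a route dichotomy and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a type 2 non-delay schedule, a machine never stays idle when it could begin a setup that leads directly into an operation. We show that a job shop may have no such schedule, and we determine which sets of routes and which setup magnitudes guarantee one. Processing times are positive, setups satisfy the triangle inequality, and no job visits a machine twice. For every fixed set of routes, either each instance has such a schedule and one can be built in polynomial time, or deciding existence is strongly NP-complete. An explicit acyclicity condition separates the two cases. The largest ratio of longest setup to shortest processing time that guarantees existence is infinite for two machines, exactly 3 for three machines, and exactly 1 for four or more. With four or more machines, existence is strongly NP-complete for every fixed bound above 1 on this ratio.

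## Introduction

Dispatching heuristics for the job shop commonly follow the non-delay principle: a machine that can work must work. Without setup times, a schedule obeying this principle always exists, and a chronological schedule generation scheme (SGS) finds one, see Baker (1974). The situation changes when a setup may be performed before the job reaches the machine. Whether a machine can start such a setup now depends on when the job will arrive, and hence on decisions that have not yet been made.

Artigues, Lopez and Ayache (2005) studied SGSs for the job-shop problem with sequence-dependent setup times (SDST-JSP) and defined two non-delay categories. Type 1 schedules start processing as early as possible, and their scheme generates all of them. Type 2 schedules start setups as early as possible. For this category they gave a scheme together with an example on which it misses the only type 2 schedule. They attributed the failure to the fact that the scheme considers only operations whose predecessors are already scheduled. This leaves a more basic question: does a type 2 non-delay schedule always exist?

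We know of no earlier treatment of this question. Hurink and Knust (2001) proved a negative result on dominant list scheduling for parallel machines with setups and precedence constraints. González et al. (2006) compared extensions of the algorithm of Giffler and Thompson (1960) to the SDST-JSP. Both works concern the quality of the schedules generated. The non-idling constraint surveyed by Chrétienne (2014) is a different requirement, since it forbids all idle time between the operations of a machine, whether or not work is available.

In this paper, we show that the type 2 category can be empty. We classify all sets of routes without repeated machines: either existence is guaranteed, or it is strongly NP-complete to decide. When every job visits every machine, existence is guaranteed exactly when the jobs follow a common machine order after their first operation, apart from one exceptional family of three routes. We also determine, for each number of machines, how long setups can be before existence fails. Thus, unless P = NP, no polynomial scheme finds a type 2 schedule whenever there is one, whichever operations it considers.

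Three classical ideas are used. Choosing a machine by earliest completion time comes from Giffler and Thompson (1960). Scheduling first operations before all others comes from Jackson (1956). The odd cycle in Example 1 is the obstruction familiar from the roommates example of Gale and Shapley (1962).

Section 1 defines the problem and gives a first counterexample. Section 2 presents two schemes and their guarantees. Section 3 proves the classification of routes and the thresholds. Section 4 concludes.

## 1. The problem and its type 2 non-delay schedules

There are $m$ machines, $n$ jobs and $N$ operations. Each job follows a *route*, which is a sequence of distinct machines, and has one operation on each machine of its route. A route is *complete* if it contains all $m$ machines.

Operation $o$ has a duration $p_o>0$. A setup $s_{a,b}\ge 0$ is needed when $b$ directly follows $a$ on a machine, where $a=0$ stands for the initial state. All data are rational. On each machine we assume the triangle inequality, including the case $a=0$:

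(1) $\quad s_{a,o}\le s_{a,b}+s_{b,o}.$

We write $p_{\min}$ for the shortest duration and $s_{\max}$ for the longest setup, initial setups included.

A schedule gives start times $t_o$ and completion times $c_o=t_o+p_o$, with $c_0=0$. The *ready time* $r_o$ is the completion time of the job predecessor of $o$, or 0 if there is none. The schedule is feasible if the operations of each machine form a sequence, beginning with the state 0, in which consecutive elements $a,b$ satisfy

(2) $\quad t_b\ge\max(r_b,\ c_a+s_{a,b}).$

The setup for $b$ occupies the interval $[t_b-s_{a,b},\,t_b]$. After $a$, the earliest time at which the machine can begin a setup leading directly into $o$ is

(3) $\quad e(a,o)=\max(c_a,\ r_o-s_{a,o}).$

*Definition* 1

A feasible schedule is a *type 2 non-delay schedule*, or *type 2 schedule* for short, if all consecutive elements $a,b$ of every machine sequence satisfy

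(4) $\quad t_b=\max(r_b,\ c_a+s_{a,b}),$

(5) $\quad e(a,b)\le e(a,o)$ for every operation $o$ that follows $b$ on the machine.

This is Definition 4 of Artigues, Lopez and Ayache (2005) written as formulas. As in their Examples 4 and 5, the ready times in (5) are those of the schedule itself. Condition (4) says that the schedule is semi-active, so the machine is idle from $c_a$ to $e(a,b)$. Condition (5) says that no other operation could have shortened this idle period.

A type 2 schedule is automatically active. If a later operation $o$ fitted between $a$ and $b$, we would have $e(a,o)+s_{a,o}+p_o+s_{o,b}\le e(a,b)+s_{a,b}$, which contradicts (1) and (5).

The *existence problem* asks whether an instance has a type 2 schedule. It belongs to NP, because the machine sequences determine the start times through (4). The *defect* of a semi-active schedule is the largest amount by which an inequality (5) is violated, or 0 if none is.

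*Example* 1

Let $S>1$. Jobs 1, 2 and 3 have the routes $(4,1,2)$, $(5,2,3)$ and $(6,3,1)$. Job $i$ has operations $w_i,x_i,z_i$ of durations $S,1,2S$. Every setup before an operation $z_i$ equals $S$, and all other setups are 0. With indices modulo 3, machine $i+1$ processes $x_{i+1}$ and $z_i$.

In a semi-active schedule, $e(0,x_i)=S$. If $x_i$ is first on its machine, then $e(0,z_i)=1$. If $x_i$ is second, it completes no earlier than $3S+2$, so $e(0,z_i)\ge 2S+2$.

Among machines 1, 2 and 3, some pair $i,i+1$ both begin with their $x$-operation or both begin with their $z$-operation. On machine $i+1$, inequality (5) is then violated by $S-1$ in the first case and by at least $S+2$ in the second. Hence there is no type 2 schedule, and every semi-active schedule has defect at least $S-1=s_{\max}-p_{\min}$. □

## 2. Schedule generation schemes for type 2 schedules

### 2.1. General principles and definitions

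Our schemes append operations to the machine sequences at the start times given by (4). In a partial schedule, $\lambda(k)$ is the last element on machine $k$, and $c_{\lambda(k)}$ is the *clock* of that machine. An unscheduled operation is *available* if it has no unscheduled job predecessor. Its ready time is then known.

*Lemma* 1

Suppose that an available operation $b$ is appended to machine $k$. In each of the following cases, (5) holds at this position however the schedule is completed.

- (a) We have $e(\lambda(k),b)=c_{\lambda(k)}$. This holds in particular if $r_b\le c_{\lambda(k)}$.
- (b) All unscheduled operations of $k$ are available, and $b$ minimizes $e(\lambda(k),\cdot)$ among them.

*Proof*

In case (a), every value $e(\lambda(k),o)$ is at least $c_{\lambda(k)}$. In case (b), all values in (5) are already fixed. □

To *finish* a machine whose unscheduled operations are all available is to append them all by repeated use of (b).

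### 2.2. An earliest-completion SGS

At a given step, let $E_k$ be the set of available operations of machine $k$ that minimize $e(\lambda(k),\cdot)$. We call its members *candidates*. For a candidate $o$, let
$$C(o)=e(\lambda(k),o)+s_{\lambda(k),o}+p_o$$
be its completion time if it is appended now. CompletionSGS repeats the following two actions.

- Find a candidate $\tilde o$ of smallest value $C^*=C(\tilde o)$ over all machines, breaking ties by job index. Let $k^*$ be its machine.
- Append any operation of $E_{k^*}$, chosen for instance by a priority rule.

Apart from the priority rule, a run takes $O(Nn)$ time. Define
$$\gamma=\max\,(s_{a,o}-s_{a,b}-p_b),$$
where $b\ne o$ share a machine and $a$ is 0 or a third operation of that machine. Clearly $\gamma\le s_{\max}-p_{\min}$.

*Theorem* 1

Every schedule generated by CompletionSGS has defect at most $\max(0,\gamma)$. In particular, it is a type 2 schedule if $\gamma\le0$, and hence if $s_{\max}\le p_{\min}$. If $\gamma<0$, every type 2 schedule is generated by exactly one sequence of choices.

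*Proof*

We first show that $C^*$ never decreases. Suppose that $b$ has just been appended, so that $c_b\ge C^*$. A candidate at the next step that uses the machine of $b$, or is the job successor of $b$, would complete after $c_b$. Any other candidate was already a candidate and keeps its value.

Now fix a step, put $a=\lambda(k^*)$, and let $o$ be an unscheduled operation of $k^*$ that is not available. Its predecessor is appended later, so $r_o\ge C^*$. Therefore

(6) $\quad e(a,o)\ge C^*-s_{a,o}=e(a,\tilde o)+s_{a,\tilde o}+p_{\tilde o}-s_{a,o}\ge e(a,\tilde o)-\gamma.$

The appended operation has the same value of $e(a,\cdot)$ as $\tilde o$, and no available operation has a smaller one. This proves the bound on the defect.

Let $\gamma<0$, and let $t$ be a type 2 schedule that extends the current partial schedule by appending. Among the unscheduled operations, take one, $v$, that completes first in $t$. It is available and next on its machine. By (5) it is a candidate, and by (4) it completes at $C(v)\ge C^*$.

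Thus (6) also holds for the ready times of $t$, and gives $e(a,o)>e(a,\tilde o)$ for every unavailable $o$ on $k^*$. By (5), the next operation of $k^*$ in $t$ belongs to $E_{k^*}$. Exactly one choice therefore agrees with $t$, and the result follows by induction. □

Example 1 shows that the bound $s_{\max}-p_{\min}$ on the defect cannot be improved in general, by any method.

### 2.3. A route-based SGS

The second scheme, RouteSGS, needs no bound on the setups. It has two phases.

- While some available operation has a ready time no greater than the clock of its machine, append it.
- Then, while some machine has unscheduled operations and all of them are available, finish that machine.

If the scheme schedules every operation, the result is a type 2 schedule by Lemma 1. The following condition ensures that it does.

Let $\prec$ be a linear order on the machines. The *rising part* of a route is its longest initial segment that increases for $\prec$. What is left is its *remainder*. For a set $R$ of routes, let $\Gamma(R,\prec)$ be the digraph on the machines with an arc $k\to l$ whenever some remainder visits $k$ before $l$, not necessarily consecutively.

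*Definition* 2

A set of routes $R$ is *safe* if $\Gamma(R,\prec)$ is acyclic for every linear order $\prec$.

*Lemma* 2

If all routes of an instance belong to a safe set $R$, RouteSGS builds a type 2 schedule in polynomial time.

*Proof*

At the end of the first phase, let $\prec$ order the machines by non-decreasing clock. All first operations of jobs are scheduled by then. Consider the first unscheduled operation $b$ of a job. Let $l$ be its machine and $k$ the machine of its predecessor. Since the phase has stopped,
$$c_{\lambda(l)}<r_b\le c_{\lambda(k)},$$
so $l\prec k$. Hence every unscheduled operation lies in the remainder of its route.

At any point of the second phase, take the first unfinished machine in a topological order of $\Gamma(R,\prec)$. An unscheduled predecessor of one of its operations would lie on an earlier unfinished machine, which is impossible. So this machine can be finished. □

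On the five operations specified in Example 5 of Artigues, Lopez and Ayache (2005), RouteSGS returns the schedule that their scheme misses.

## 3. Exact conditions for existence

### 3.1. Influence of the routes

We show that safety is also necessary. We first put an unsafe set into a normal form.

*Lemma* 3

If $R$ is not safe, there are a numbering of the machines, an integer $q\ge2$, a cyclic permutation $\pi$ of $\{1,\dots,q\}$ and routes $X_1,\dots,X_q\in R$ with the following properties. Call machines $1,\dots,q$ *inner* and the others *outer*.

- $X_k$ has the form $(I,\ O_1,\ k,\ O_2,\ \pi(k),\ O_3)$. Here $I$ is an increasing sequence of inner machines and each $O_i$ is a sequence of outer machines. These sequences depend on $k$ and may be empty.
- In $X_k$, machine $k$ is directly preceded by a machine with a larger number.

*Proof*

Choose an order and a cycle of $\Gamma(R,\prec)$ whose length $q$ is minimum over all orders. Call its machines inner, and move them to the bottom of the order, keeping their relative positions.

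An inner machine $k$ that was in the remainder of a route stays in it. Indeed, if an outer machine precedes $k$ in the route, the route now descends somewhere up to $k$. Otherwise, no comparison up to $k$ has changed. The cycle therefore survives.

Number the machines in the new order. Let $\pi(k)$ follow $k$ on the cycle, and let $X_k$ be a route giving the arc $k\to\pi(k)$. Its remainder contains no third inner machine $l$, since one of the arcs $k\to l$ and $l\to\pi(k)$ would then exist and give a shorter cycle. All its other inner machines thus lie in its rising part, where they precede every outer machine. This gives the stated form.

Since $k$ is in the remainder, it has a predecessor $h$ in $X_k$. If $h$ is outer, then $h>k$. If $h$ is inner, it ends the rising part, and again $h>k$. □

*Lemma* 4

If $R$ is a fixed set that is not safe, the existence problem for instances with routes in $R$ is strongly NP-complete, even with unit durations.

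*Proof*

We reduce from Directed Hamiltonian Path, which is NP-complete (Garey and Johnson (1979)). Given a digraph $G_0$, add a source with arcs to all its vertices and a sink with arcs from all of them. Form $G$ from $q+4$ copies of the result by joining each sink to the next source. Let $\nu$ be the number of vertices of $G$.

If $G_0$ has a Hamiltonian path, so does $G$. Otherwise no copy has one, and any family of vertex-disjoint paths in $G$ has at most $(\nu-1)-(q+4)=\nu-q-5$ arcs.

*Construction.* We use Lemma 3 and put $u=\pi^{-1}(q)$. There are two kinds of jobs.

- For each $k\le q$, one job has route $X_k$. Its operations on $k$ and $\pi(k)$ are called $x_k$ and $z_k$.
- For each vertex $j$ of $G$, one job has route $X_u$. Its operations on $u$ and $q$ are called $f_j$ and $g_j$.

Each inner machine thus has one $x$-operation and one $z$-operation. Operations in the part $I$ of a route are called *early*. All durations are 1. Put
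$$U=N^2,\qquad \Delta=(2\nu-1)U,\qquad H=(q+2)\Delta,\qquad D_k=\min(k,q+1)\,\Delta.$$

Machine $k$ opens at time $D_k$, by which we mean that $c_0=D_k$ on that machine. This is equivalent to adding $D_k$ to all its initial setups. That addition preserves (1) and gives the same condition (4). It also gives the same condition (5), because the two versions of $e(0,o)$ differ by $D_k$ for every $o$.

The setups are as follows.

- Every setup before the $z$-operation of machine $k$ is $H-D_k$.
- We set $s_{f_i,f_j}=U$ if $(i,j)$ is not an arc of $G$. Every other setup before an $f_j$ is $2U$.
- All remaining setups are 0.

Inequality (1) is immediate unless $o$ is an $f$-operation. In that case, either $s_{b,o}=2U$ or both terms on the right are at least $U$, so it holds as well. All numbers are polynomially bounded.

By Lemma 3, the job predecessor of $x_k$ uses a machine that opens at $D_k+\Delta$ or later. The same holds for $f_j$ with $k=u$. Hence, in every feasible schedule,

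(7) $\quad e(a,o)\ge D_k+\Delta-2U$ for each $x$- or $f$-operation $o$ of machine $k$.

*No Hamiltonian path.* Suppose that $G_0$ has no Hamiltonian path but that a type 2 schedule exists. Let $W$ be the total setup time before the $f$-operations. At most $q+1$ of them directly follow the initial state or an operation of another kind. At most $\nu-q-5$ directly follow an $f$-operation along an arc of $G$. So at least four have setup $U$, and
$$W\le(2\nu-4)U=\Delta-3U.$$

List the operations as $o_1,\dots,o_N$ by non-decreasing start time. Put $B_i=\max(H,c_{o_1},\dots,c_{o_i})$, and let $W_i$ be the part of $W$ due to $o_1,\dots,o_i$. We prove by induction that

(8) $\quad B_i\le H+W_i+iN,$

and, along the way, that each $z$-operation precedes the $x$-operation of its machine.

The case $i=0$ is clear. If $o_i$ is not a $z$-operation, then by (4) it completes by $B_{i-1}+1$ plus its setup time, which gives (8).

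Suppose that $o_i=z$ is the $z$-operation of machine $k$. Put $\theta=B_{i-1}-H+D_k$. By induction,
$$D_k\le\theta\qquad\text{and}\qquad\theta+N\le D_k+W+N^2\le D_k+\Delta-2U.$$
Since $r_z\le B_{i-1}$, we have $e(a,z)\le\max(c_a,\theta)$ for every $a$ before $z$.

Follow the sequence of machine $k$ from its opening. Suppose that after $l<N$ operations its clock is at most $\theta+l$, as is true for $l=0$. If the next operation precedes $z$, then (5) makes its setup begin by $\theta+l$. By (7), it is neither $x_k$ nor an $f$-operation. It therefore has zero setup and completes by $\theta+l+1$.

It follows that $z$ precedes $x_k$ and that its setup begins by $\theta+N-1$. Hence $c_z\le B_{i-1}+N$, which completes the induction.

We now have $t_{x_k}<t_{z_k}<t_{x_{\pi(k)}}$ for every $k\le q$. This is impossible around the cycle $\pi$.

*A Hamiltonian path.* Number the vertices of $G$ along such a path. Each inner machine begins with its early operations, in any order, and continues as follows.

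- Machine $k\notin\{u,q\}$ processes its $z$-operation, then $x_k$.
- Machine $u$ processes its $z$-operation, then $f_1,\dots,f_\nu$, then $x_u$.
- Machine $q$ processes $x_q$, then $z_u$, then the $g_j$ in order of ready time.

Outer machines process their operations in order of ready time. Start times follow (4). These rules can be executed chronologically, and the bounds below show that every operation is reached.

Operations taken in order of ready time with zero setups satisfy (5). This covers the outer machines and the $g_j$. Let $N'\le N-\nu-2$ be the number of operations on outer machines. An open outer machine is busy whenever a job is present. So a job entering a sequence of outer machines at time $r$ leaves it by $\max(r,D_{q+1})+N'$.

By induction on $k$, the early operations of machine $k$ are ready by $D_k$ and complete by $D_k+N\le D_{k+1}$. They satisfy (5) by Lemma 1(a). All $x$- and $f$-operations are therefore ready by $D_{q+1}+N'\le H$. Moreover, $x_q$ completes by $D_{q+1}+N$, and $z_q$ is ready by $H$.

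Consider in turn the machines $\pi(q),\pi^2(q),\dots,\pi^{q-1}(q)=u$. On each, the $z$-operation starts between $H$ and $\max(r_z,H+N)$. On each machine $k$ of this list other than $u$, operation $x_k$ completes two time units after that start, so $z_k$ is ready at most $N$ units after it. The $z$-operation on the $i$-th machine of the list thus starts in $[H,\,H+iN]$.

On any machine $k$ of the list, the setup of the $z$-operation therefore begins by $D_k+U\le D_k+\Delta-2U$. By (7), it satisfies (5). The operations after it are already ready, so Lemma 1(a) covers them.

It remains to check $x_q$ and $z_u$. The setups of $f_1,\dots,f_\nu$ total $2\nu U=\Delta+U$. Hence
$$H+\Delta+U\ \le\ r_{z_u}\ \le\ H+\Delta+U+qN\ \le\ H+\Delta+2U.$$
Subtracting the setup $H-D_q$ gives a time in $[D_{q+1}+U,\ D_{q+1}+2U]$. Operation $x_q$ completes before this interval. Each $g_j$ has zero setup and is ready after $H\ge D_{q+1}+2U$. So both $x_q$ and $z_u$ satisfy (5), and the schedule is of type 2. □

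*Theorem* 2

Let $R$ be a fixed set of routes, none of which repeats a machine. If $R$ is safe, every instance with routes in $R$ has a type 2 schedule, and one can be built in polynomial time. Otherwise some instance with routes in $R$ has none, and the existence problem for these routes is strongly NP-complete.

*Proof*

Apply Lemmas 2 and 4. The reduction of Lemma 4, applied to any digraph without a Hamiltonian path, gives an instance without a type 2 schedule. □

For complete routes, the safe sets can be listed.

*Theorem* 3

A set $R$ of complete routes is safe if and only if one of the following holds.

- (a) There is one linear order of the machines that every route follows from its second operation onwards.
- (b) Up to renumbering, $R=\{(1,2,3,B),\ (2,3,1,B),\ (3,1,2,B)\}$, where $B$ is a common, possibly empty, sequence of the other machines.

*Proof*

Let $K$ be the digraph with an arc $k\to l$ whenever some route visits $k$ before $l$ and does not begin at $k$. Condition (a) says that $K$ is acyclic. It implies safety, because every $\Gamma(R,\prec)$ is a subgraph of $K$. Assume from now on that $K$ has a cycle.

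If $K$ has opposite arcs between $k$ and $l$, the two routes giving them begin at neither machine. Placing $k$ and $l$ lowest in $\prec$ puts both arcs in $\Gamma(R,\prec)$, so $R$ is not safe.

Suppose that $K$ has no opposite arcs, and let $F$ be the set of machines at which routes begin. For $i\in F$, a route beginning at $i$ orders all other machines, and $K-i$ is exactly this linear order. That route is therefore unique, and every cycle of $K$ contains $F$.

Two machines can be non-adjacent in $K$ only if every route begins at one of them. A shortest cycle has no chord. If its length were at least 4, it would contain two disjoint non-adjacent pairs, which is impossible. So it is a triangle, say $1\to2\to3\to1$. Each of its arcs comes from a route beginning at the third vertex, so $F=\{1,2,3\}$.

Any other machine $v$ is adjacent to 1, 2 and 3. If $1\to v$, transitivity in $K-2$ gives $3\to v$, and transitivity in $K-1$ then gives $2\to v$. By symmetry, $v$ follows all three machines or precedes all three. Hence, for common sequences $A$ and $B$,
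$$R=\{(1,A,2,3,B),\ (2,A,3,1,B),\ (3,A,1,2,B)\}.$$

If $A$ is not empty, placing 1, 2 and 3 lowest puts the triangle in $\Gamma(R,\prec)$, so $R$ is not safe.

If $A$ is empty, we are in case (b), and the triangle is the only cycle of $K$. Given $\prec$, assume by symmetry that 2 is the highest of its vertices. Then 2 lies in the rising part of $(1,2,3,B)$, the only route that gives the arc $2\to3$. This arc is missing from $\Gamma(R,\prec)$, so $R$ is safe. □

In particular, the existence problem is strongly NP-complete on three machines, already for the two routes $(3,1,2)$ and $(3,2,1)$.

### 3.2. Influence of the length of the setups

We now allow all routes and bound the setups instead. Three machines tolerate longer setups than Theorem 1 suggests.

*Lemma* 5

If $m=3$ and $s_{\max}\le3p_{\min}$, a type 2 schedule exists and can be built in polynomial time.

*Proof*

Scale time so that all durations are at least 1 and all setups are at most 3. Append the first operation of every job, keeping jobs with the same route together. Number the machines so that machine 3 has the largest clock and, on it, the jobs of route $(3,1,2)$ precede those of route $(3,2,1)$. Call these the $X$-jobs and the $Y$-jobs. Then append all second operations that use machine 3. Lemma 1(a) covers all these steps.

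The operations left on machine 3 have no successors, so this machine can be finished last. On machine 1, only the third operations of $Y$-jobs are unavailable. On machine 2, only those of $X$-jobs are unavailable. If either kind of job is absent, we can finish machines 1 and 2 in a suitable order. Assume that both kinds occur.

Let $x,x'$ be the second and third operations of the last $X$-job on machine 3. Let $y,y'$ be those of the first $Y$-job. Put $\tau=r_x$. However the schedule is completed:

- the second operations of the other $X$-jobs are ready by $\tau-1$;
- $r_{y'}\ge\tau+2$;
- the third operations of the other $Y$-jobs are ready no earlier than $\tau+3$.

*First attempt.* Repeatedly append to machine 1 an available operation minimizing $e(\lambda(1),\cdot)$, until the second operations of all $X$-jobs are scheduled. Then finish machines 2, 1 and 3.

Only the initial run on machine 1 can violate (5). Whenever it appends $b$ after $a$, some operation ready by $\tau$ is available, so
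$$e(a,b)\le\max(c_a,\tau).$$
An operation $o$ with $r_o\ge\tau+3$ has $e(a,o)\ge\max(c_a,\tau)$. So (5) can fail only for $o=y'$. If it never fails, we are done. Otherwise, at the first step where it fails,

(9) $\quad \max(c_a,\tau-1)\le e(a,y')<e(a,b)\le\tau.$

By (9) and the choice of $b$, the second operations of all the other $X$-jobs were scheduled before this step. Hence $x$ was not. Also, (9) gives $r_{y'}<\tau+3$, so $t_y<\tau+2\le c_{x'}$. Thus $y$ precedes $x'$ on machine 2.

*Second attempt.* Keep machine 1 up to $a$, machine 2 up to $y$, and the first and second operations on machine 3. Discard the rest. By the preceding paragraph, the job predecessors of all kept operations are kept. Append $y'$ and then $x$ to machine 1, and finish machines 2, 1 and 3.

On machine 1, the ready times of $y'$ and of the previously available operations are unchanged. The other ready times are still at least $\tau+3$. The kept positions therefore still satisfy (5), and so does the position of $y'$, by (9). Lemma 1(a) covers $x$.

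On machine 2, only the ready time of $x'$ has changed. The operations $y,y',x$ now run one after another, so $r_{x'}\ge t_y+3$. Hence $e(a',x')\ge t_y$ for every $a'$. Every kept setup on machine 2 begins by $t_y$, so the kept positions satisfy (5). Lemma 1(b) covers the rest. □

*Example* 2

Let $S>3$. One job has route $(3,1,2)$ and ends with operations $x,x'$. A second job has route $(3,2,1)$ and ends with $y,y'$. All durations are 1. Both initial setups of machine 3, and all setups before $x'$ or $y'$, equal $S$. The other setups are 0, and (1) holds.

Consider a semi-active schedule. By symmetry, assume that $r_x=S+1$ and $r_y=S+2$.

- If $x$ precedes $y'$ on machine 1, then $r_{x'}=S+2$. In either order on machine 2, $y$ completes by $S+4$. So $e(0,y')\le4<S+1=e(0,x)$, which violates (5).
- If $y'$ precedes $x$, feasibility forces $y$ to precede $x'$. Then $y,y',x$ start at $S+2,\ S+3,\ S+4$. So $e(0,x')=5<S+2=e(0,y)$, which violates (5).

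This instance has no type 2 schedule. □

*Lemma* 6

Fix $m\ge4$ and $\rho>1$. The existence problem is strongly NP-complete for instances with $m$ machines, complete routes and $s_{\max}\le\rho\,p_{\min}$.

*Proof*

Fix an integer $P\ge3$ with $P+3\le\rho P$. Given a digraph $G$ with $\nu\ge2$ vertices, put $L=\nu(P+2)$.

Jobs 1, 2 and 3 have the routes
$$(2,1,3,4),\qquad(3,2,1,4),\qquad(4,3,2,1).$$
The first three operations of job $i$ are $w_i,x_i,z_i$. Thus $x_i$ uses machine $i$, and $z_1,z_2,z_3$ use machines $3,1,2$. For each vertex $j$, a further job has route $(1,4,2,3)$ and first operation $f_j$. All routes continue with $5,\dots,m$.

The duration of $w_i$ is $L+i-1$, and all other durations are $P$. Every setup before a $z_i$ is $P+3$. We set $s_{f_i,f_j}=1$ if $(i,j)$ is not an arc, and every other setup before an $f_j$ is 2. The remaining setups are 0. Inequality (1) holds as in Lemma 4.

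*No Hamiltonian path.* Suppose that $G$ has no Hamiltonian path but that a type 2 schedule exists. Each $z_i$ is ready no earlier than $L+P$, so $e(\cdot,z_i)\ge L-3>0$. Hence only first operations of jobs have $e(0,\cdot)=0$. Machines 2, 3 and 4 therefore start $w_1,w_2,w_3$ at time 0, and $r_{x_i}=L+i-1$.

On machines 1, 2 and 3, each operation that we have not named has zero setup and is ready no earlier than $L+P>L+2$. For the vertex jobs, this is because they must wait for $w_3$ on machine 4.

If machine 1 has so far processed only $f$-operations, and fewer than $\nu$ of them, its clock is at most $L-P-2<L-3$. By (5), it must take another one. So it begins with all the $f$-operations. As there is no Hamiltonian path, they complete by $L-1$.

Let $a_1$ be the last $f$-operation, and put $a_2=w_1$ and $a_3=w_2$. For $i=1,2,3$,
$$c_{a_i}\le L+i-2\qquad\text{and}\qquad e(a_i,x_i)=L+i-1.$$
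By (5), the operation after $a_i$ is either $x_i$ or the $z$-operation of machine $i$. Let $h$ be the machine of $z_i$.

- If machine $i$ chooses $x_i$, then $r_{z_i}\le L+2+P$. So $e(a_h,z_i)\le\max(c_{a_h},L-1)<e(a_h,x_h)$, and machine $h$ must choose $z_i$.
- If machine $i$ chooses its $z$-operation, then $x_i$ completes no earlier than $L+3P$. So $e(a_h,z_i)\ge L+2P-3>L+2$, and machine $h$ must choose $x_h$.

The two choices must alternate around a cycle of three machines, which is impossible.

*A Hamiltonian path.* Append the $w_i$, and append the $f_j$ in the order of the path. The clock of machine 1 is then exactly $L$. Append $x_1,z_1,x_3,x_2,z_2$ in this order. Then finish machines $4,2,3,1,5,\dots,m$ in this order.

Lemma 1 covers every step except that of $x_2$, for which $e(w_1,x_2)=L+1$. The later operations of machine 2 are $z_3$, which is ready after $L+3P$, and operations of vertex jobs, which have zero setup and are ready after $L+P$. All have a larger value of $e(w_1,\cdot)$, so the schedule is of type 2. □

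*Theorem* 4

Let $m\ge1$ and $\rho>0$. In the model of Section 1, every instance with $m$ machines and $s_{\max}\le\rho\,p_{\min}$ has a type 2 schedule if and only if
$$m\le2,\qquad\text{or}\quad m=3\text{ and }\rho\le3,\qquad\text{or}\quad m\ge4\text{ and }\rho\le1.$$
In these cases, one can be built in polynomial time. For fixed $m\ge4$ and $\rho>1$, the existence problem is strongly NP-complete. The negative statements hold even with complete routes.

*Proof*

For $m\le2$, a remainder has at most one machine, so Lemma 2 applies. For $m=3$, use Lemma 5, and Example 2 with a rational $S\in(3,\rho]$. For $m\ge4$, use Theorem 1 and Lemma 6. □

Table 1 collects the results by number of machines.

*Table* 1. Existence of type 2 non-delay schedules

| Machines | Largest $s_{\max}/p_{\min}$ that guarantees existence | Existence problem beyond this ratio |
|---|---|---|
| 1 or 2 | no limit | does not arise |
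| 3 | 3 | strongly NP-complete when the ratio is unbounded |
| 4 or more | 1 | strongly NP-complete for every fixed bound above 1 |

## 4. Concluding remarks

With anticipatory setups, the rule that a machine must work whenever it can may be impossible to obey. Two jobs and three machines suffice for this, and the odd cycle of Example 1 does not even need setups that depend on the sequence. The difficulty observed by Artigues, Lopez and Ayache (2005) therefore belongs to the type 2 category itself.

The results also indicate which scheme to use. RouteSGS succeeds on every set of routes for which existence can be guaranteed. For other routes, CompletionSGS is exact when $\gamma\le0$, and otherwise has defect at most $s_{\max}-p_{\min}$, which is optimal in the worst case. We have not evaluated the makespans of these schemes experimentally.

Two questions remain open. The first is the complexity of the existence problem on three machines when the ratio is bounded by a constant greater than 3. The second is the classification of routes that may revisit a machine.
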